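# Differential Phase-contrast Interior Tomography with Bent Rays

Claude

*Autonomous unpublished manuscript*

**Abstract:** Differential phase contrast records the bending of x-rays, yet the theory of interior tomography treats the rays as straight. In that approximation truncated data never determine the refractive index, and a prior such as piecewise constancy must be imposed on it. We study the planar interior problem with the bending kept exactly, for smooth refractive indices close to 1. We prove that if the unknown absorption image has one corner in the region of interest (ROI), then the deflection and absorption of the rays passing near that corner determine the real refractive index in the entire specimen. No known subregion or sparsity of the real index is needed, and the ROI may be arbitrarily small. We also show that the piecewise constant prior cannot replace the corner: two arbitrarily weak specimens can have different constant indices on a small ROI and exactly the same interior data.

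## 1. Introduction

A specimen acts on x-rays through its complex refractive index $1-\delta+i\beta$. The decrement $\delta$ deflects a ray and $\beta$ attenuates it, and a grating interferometer records both effects. To first order in $\delta$, the deflection angle is a derivative of the Radon transform of $\delta$. When the beam is narrower than the specimen, only the rays through an ROI are measured.

For straight rays this interior problem is not uniquely solvable [2], and Hägg recently characterized the convex geometries in which nonuniqueness occurs [3]. Uniqueness returns if the image is known on a subregion [4-6] or is piecewise polynomial in the ROI [7-8]. Cong and Wang carried the piecewise polynomial theorem over to differential phase-contrast data [1], and higher derivatives were treated in [9]. These results are all linear, and each prescribes the form of the unknown function on an open set.

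With bent rays the question becomes a nonlinear scattering rigidity problem with partial data. Complete data determine a simple refractive index [10-11]. The partial data theorems known to us either proceed inward from short rays near the boundary [12-13], or need rays conormal to every covector in the specimen [14]. The rays through a small ROI have neither property.

In this paper, we show that bending makes the interior problem uniquely solvable under a mild condition. Let $\delta$ be smooth and small, and let $\beta$ be piecewise smooth with a corner, such as a vertex of an inclusion or a T-junction. The position, angle and contrast of the corner are unknown. Theorem 1 states that the rays near the corner determine $\delta$ everywhere. The corresponding statement for straight rays is false. Theorem 2 shows that uniqueness fails without a corner, and that the uniqueness theorem of [1] does not extend to bent rays.

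The proof uses functions that are constant along rays and holomorphic in the direction variable. These come from the work of Pestov and Uhlmann [11]; see also [15]. Bohr, Monard and Paternain used them as complex coordinates for nearly Euclidean metrics [16], and Lemma 1 is a variant of their construction. We also use the Gaussian approximation argument of Baouendi and Treves [17]. Singularities caused by edges and corners of an attenuation map have been exploited before in emission tomography [18]. The new steps are Lemma 5, in which the shadow of a corner fixes the holomorphic structure at that point to infinite order, and Lemma 2, which passes from this one point to all unmeasured rays.

## 2. Bent-ray Interior Tomography Theory

We identify the plane with $\mathbb C$ and write $\partial=\partial/\partial z$ and $\Omega_r=\{|z|<r\}$. Let $\mathcal D$ be the space of real smooth functions supported in $\overline\Omega_A$, with the $C^\infty$ topology. Throughout, $\delta$ lies in a neighborhood $\mathcal U$ of $0$ in $\mathcal D$. We shrink $\mathcal U$ finitely many times, in a way that depends only on $A$. The notation $o(1)$ refers to $\delta\to0$ in $\mathcal D$, uniformly in the point $v\in\overline\Omega_A$ used below.

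Put $n=1-\delta$ and $\lambda=\log n$. Rays are the oriented geodesics of $n^2|dz|^2$. In terms of position $z$, direction $\zeta=e^{i\theta}$ and Euclidean arc length $t$, they are the integral curves of

$$X=\zeta\partial+\zeta^{-1}\bar\partial+i(\zeta\lambda_z-\zeta^{-1}\lambda_{\bar z})\partial_\theta. \tag{1}$$

For $\delta\in\mathcal U$ no ray is trapped and the metric is simple on $\overline\Omega_{7A}$. In particular, two points of that disk are joined by a unique ray and are not conjugate.

We label a ray by its incident line $\{(t+is)e^{i\theta}:t\in\mathbb R\}$, written $(s,\theta)$. Its emerging line is $S(s,\theta)=(s^+,\theta^+)$. The data are the deflection and the absorption,

$$D(s,\theta)=\theta^+-\theta,\qquad B(s,\theta)=\int_{\text{ray}}\beta\,dt. \tag{2}$$

The linearization of $D$ at $\delta=0$ is $-\partial_sR\delta$, where $R$ is the Radon transform. This is the model of [1]. Neither $s^+$ nor the travel time is assumed to be measured.

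We call $\beta$ *piecewise smooth* if it is a finite sum of terms

$$b\,\mathbf 1_{\{\rho_1>0\}}\mathbf 1_{\{\rho_2>0\}},\qquad b\in\mathcal D, \tag{3}$$

where $\rho_1,\rho_2$ are smooth real functions with $0$ as a regular value, whose zero curves meet transversally. The choice $\rho_j\equiv1$ is allowed. The *edges* of a term are the sets $\{\rho_j=0\}\cap\operatorname{supp}b$, and its *vertices* are their common points. A point $v$ is a *corner* of $\beta$ if, in some such representation, exactly one term has a vertex at $v$, and $b(v)\ne0$ for that term.

A function of the ray is the same as a *first integral*, that is, a solution $F(z,\theta)$ of $XF=0$. Even and odd refer to the reversal $\theta\mapsto\theta+\pi$. The form $\omega=-d\big(n\operatorname{Re}(\bar\zeta\,dz)\big)$ descends to the space of rays, where it equals $ds\wedge d\theta=ds^+\wedge d\theta^+$. Define the bracket of first integrals by $dF\wedge dG=\{F,G\}\,\omega$. Let $N=i\zeta\partial-i\zeta^{-1}\bar\partial$ be the derivative normal to the ray. Since $\omega(N,\partial_\theta)=n$, eliminating $\bar\partial F$ and $\bar\partial G$ by Eq. (1) gives

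$$\{F,G\}=\frac{2i\zeta}{n}\,(F_zG_\theta-F_\theta G_z). \tag{4}$$

Fix $v\in\overline\Omega_A$. Each ray has a unique point nearest to $v$. We write this point as $v+iqe^{i\vartheta}$, where $\vartheta$ is the direction of the ray there. Then $(q,\vartheta)$ are smooth coordinates on the rays. As first integrals they tend to $(\operatorname{Im}((z-v)\bar\zeta),\theta)$ in $C^\infty_{\rm loc}$ when $\delta\to0$. The *pencil* of $v$ is the set $\Gamma_v=\{q=0\}$ of rays through $v$. For $\delta\in\mathcal U$ it is a graph $s=s(\theta)$, along which $\partial q/\partial s>0$.

Let $\mathcal P$ be the algebra of smooth functions on the circle with no negative Fourier modes. Let $\mathcal Q$ consist of the quotients of elements of $\mathcal P$ by polynomials in $\zeta$ whose zeros all lie on the unit circle. Both algebras are stable under $\partial_\theta$. Moreover,

$$\text{a smooth function that agrees on a dense set with an element of }\mathcal Q\text{ lies in }\mathcal P. \tag{5}$$

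Indeed, if $u$ is smooth, $|\zeta_0|=1$ and $(\zeta-\zeta_0)u\in\mathcal P$, then the negative Fourier coefficients of $u$ all have the same modulus, so they vanish. We call $F(z,\theta)$ *holomorphic* if $F(z,\cdot)\in\mathcal P$ for every $z$. Put $M=\overline\Omega_{5A}$.

**Lemma 1**: Let $\delta\in\mathcal U$ and $v\in\overline\Omega_A$.

1. Every $\alpha\in\mathcal P$ has an extension to a smooth holomorphic first integral $\mathcal E\alpha$ on $M\times S^1$ with $(\mathcal E\alpha)(v,\cdot)=\alpha$.
2. There are smooth holomorphic first integrals $\xi$ (odd) and $\eta$ (even) on $M\times S^1$ such that $\eta(v,\cdot)=0$ and, in $C^2(M\times S^1)$,

$$\xi=\zeta+o(1),\qquad \eta=(z-v)-\zeta^2\,\overline{(z-v)}+o(1). \tag{6}$$

**Proof**: Write $w=\sum w_m(z)\zeta^m$, and let $\Pi$ be the projection onto the modes $m\ge0$. By Eq. (1),

$$X(w_m\zeta^m)=\zeta^{m+1}(\partial-m\lambda_z)w_m+\zeta^{m-1}(\bar\partial+m\lambda_{\bar z})w_m .$$

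Fix $j\in\{0,1\}$ and put $\ell(w)=(\bar\partial+j\lambda_{\bar z})w_j$. For $f\in C_c^\infty(\Omega_{6A})$ define

$$w^f(z,\theta)=-\frac12\int_{\mathbb R}\operatorname{sgn}(t)\,f(z(t))\,\zeta(t)^{j-1}dt,$$

integrating along the ray through $(z,\theta)$. This function is smooth, has parity $(-1)^j$, and satisfies $Xw^f=f\zeta^{j-1}$. If $w$ is a smooth first integral of the same parity, comparison of Fourier modes gives

$$X\,\Pi(w-w^f)=\zeta^{j-1}\big(\ell(w)-T_\delta f\big),\qquad T_\delta f:=\ell(w^f). \tag{7}$$

We choose $f$ to make the right side vanish on $M$. In geodesic polar coordinates about $z\in\Omega_{6A}$,

$$(w^f)_j(z)=-\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^\infty f(z(t))\,\zeta(t)^{j-1}\zeta^{-j}\,dt\,d\theta=\int\frac{k(z,y)}{\exp_z^{-1}(y)}\,f(y)\,d^2y .$$

Here $\exp_z^{-1}(y)$ is read as a complex number, and $k$ is smooth. As $\delta\to0$, they tend smoothly to $y-z$ and $-1/2\pi$. The kernel is therefore $|y-z|^{-1}$ times a smooth function of $z$ and the polar coordinates of $y-z$. It defines a pseudodifferential operator of order $-1$ whose symbol depends continuously on $\delta$. For $\delta=0$ the kernel is $1/(2\pi(z-y))$, so $T_0=\frac12I$.

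Take $\chi\in C_c^\infty(\Omega_{6A})$ equal to 1 near $M$. For $\delta\in\mathcal U$ the order zero operator $I+2\chi(T_\delta-T_0)\chi$ is elliptic and is close to $I$ on $H^8$. Solve

$$g+2\chi(T_\delta-T_0)\chi g=2\chi\,\ell(w),$$

and put $f=\chi g$. By ellipticity $f$ is smooth, and $T_\delta f=\ell(w)$ on $M$. By Eq. (7), $\mathcal Cw:=\Pi(w-w^f)$ is a holomorphic first integral on $M\times S^1$ with the parity of $w$. Since $H^8\subset C^6$ and $\Pi:C^6\to C^4$ is bounded,

$$\|\mathcal Cw-\Pi w\|_{C^4(M\times S^1)}\le C\|\ell(w)\|_{C^8(\Omega_{6A})}. \tag{8}$$

Now take $w=\alpha(\vartheta)$, with $\alpha\in\mathcal P$ of parity $(-1)^j$. Changing the integration variable from $\theta$ to $\vartheta$ gives $w_j(z)=\int\alpha(\vartheta)k_1(z,\vartheta)\,d\vartheta$, where $k_1\to e^{-ij\vartheta}/2\pi$ smoothly. Hence $\ell(w)$ is smooth even for $\alpha\in L^2$, and $\|\ell(w)\|_{C^8}=o(1)\|\alpha\|_{L^2}$.

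It follows that $(\mathcal Cw)(v,\cdot)=\alpha-W\alpha$. The operator $W$ maps the $L^2$ Hardy space of this parity into $\mathcal P$, preserves parity, and satisfies $\|W\alpha\|_{C^4}=o(1)\|\alpha\|_{L^2}$. Thus $I-W$ is invertible and its inverse preserves smoothness. Set

$$\mathcal E\alpha=\mathcal C\big[((I-W)^{-1}\alpha)(\vartheta)\big],$$

treating the two parities separately. This proves part 1, with $\|\mathcal E\alpha\|_{C^2}\le C\|\alpha\|_{C^4}$.

For part 2, take $\xi=\mathcal C(e^{i\vartheta})$, $\eta_0=\mathcal C(2iqe^{i\vartheta})$ and $\eta=\eta_0-\mathcal E(\eta_0(v,\cdot))$. Both arguments of $\mathcal C$ tend smoothly to the leading terms in Eq. (6). These terms are holomorphic and are annihilated by $\ell$ when $\delta=0$. So Eq. (6) follows from Eq. (8). ∎

Next we describe Taylor series along a pencil. Let $F$ be a smooth first integral defined near $\Gamma_v$. Its *symbol at $v$* is the formal series

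$$\widehat F=\sum_{j\ge0}\frac{\partial^jF(v,\theta)}{j!}(z-v)^j .$$

Define $\widehat n$ in the same way, and introduce the formal variable $p=(2i\zeta)^{-1}\int_v^z\widehat n\,dz$. Then $\widehat F=\sum F_j(\theta)p^j$. In the variables $(p,\theta)$, Eq. (4) becomes

$$\widehat{\{F,G\}}=\widehat F_p\widehat G_\theta-\widehat F_\theta\widehat G_p . \tag{9}$$

We have $\widehat\vartheta=\theta+O(p)$ and $\widehat q=p/n(v)+O(p^2)$. The symbol thus arises from the Taylor series $\sum f_j(\vartheta)q^j$ of $F$ by an invertible formal substitution. This operation is local in $\theta$, so symbols also make sense along arcs of $\Gamma_v$. Put

$$\mathcal H=\Big\{\sum_{j\ge0}F_jp^j:\ F_j\in\zeta^j\mathcal P\Big\},\qquad \mathcal K=\Big\{\sum_{j\ge1}K_jp^j:\ K_j\in\zeta^{j+1}\mathcal Q\Big\}.$$

Equivalently, $\mathcal H$ is the algebra of series in $z-v$ with coefficients in $\mathcal P$. It contains the symbol of every holomorphic first integral.

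For a function $h$ on $\partial M\times S^1$, let $h^{\rm in}$ and $h^{\rm out}$ denote its values where a ray enters and leaves $M$.

**Lemma 2**: Let $h$ be smooth and holomorphic on $\partial M\times S^1$, and put $\varphi=h^{\rm out}-h^{\rm in}$. Suppose that $\varphi$ vanishes near $\Gamma_v$ and on the rays that miss $\overline\Omega_A$, and that the symbol of $h^{\rm in}$ at $v$ lies in $\mathcal H$. Then $\varphi\equiv0$.

**Proof**: We first locate the zeros of $\eta$. Let $z\in\partial M$. By Eq. (6) and the maximum principle, the extension of $\eta(z,\cdot)$ to $|\zeta|\le1$ is $C^1$-close to a quadratic with two simple zeros on the circle. It is therefore nonzero away from those points and injective near each of them. It vanishes at the two directions $\zeta_1,\zeta_2$ of the rays through $z$ and $v$. Consequently

$$\eta(z,\cdot)=(\zeta-\zeta_1)(\zeta-\zeta_2)\times(\text{an invertible element of }\mathcal P). \tag{10}$$

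Also $\widehat\eta$ is $z-v$ times a unit of $\mathcal H$, because $\partial\eta(v,\cdot)$ is close to 1.

Let $\alpha\in\mathcal P$ be the constant term of the symbol of $h^{\rm in}$, and put

$$h_1=(h-\mathcal E\alpha)/\eta .$$

The numerator vanishes at both the entry and the exit points of $\Gamma_v$. Near these curves $\eta$ is $q$ times a nonvanishing smooth function, so $h_1$ is smooth. It is holomorphic by Eqs. (5) and (10). The symbol of $h_1^{\rm in}$ lies in $\mathcal H$, and $h_1^{\rm out}-h_1^{\rm in}=\varphi/\eta$. Thus $h_1$ satisfies the hypotheses of the lemma. By iteration, for every $k\ge0$ there is a smooth holomorphic $h_k$ with $h_k^{\rm out}-h_k^{\rm in}=\varphi/\eta^k$.

For any smooth $F$ on $\partial M\times S^1$, invariance of $\omega$ along rays gives

$$\int(F^{\rm out}-F^{\rm in})\,|\omega|=\int_{\partial M}\int_0^{2\pi}F\,\operatorname{Re}\Big(\frac{z\bar\zeta}{|z|}\Big)\,d\theta\,|dz| .$$

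Take $F=\xi^mh_k$ with $m\ge2$. Since $\xi$ is odd and holomorphic, $F$ has no modes below 2, and the inner integral vanishes. Hence

$$\int\varphi\,\xi^m\eta^{-k}\,|\omega|=0\qquad(m\ge2,\ k\ge0). \tag{11}$$

With positive powers of $\eta$, these would be analogues of the Helgason–Ludwig conditions, in the form used in [3]. The negative powers force $\varphi$ to vanish, as we now show. Put

$$Y=\Big(\frac{i(\xi^2+1)}{\eta},\ \frac{\xi^2-1}{\eta}\Big),$$

and let $\varphi^*$ be the value of $\varphi$ on the reversed ray. Reversal preserves $Y$ and $|\omega|$, and changes the signs of $q$ and $\xi$. So Eq. (11) implies, for every polynomial $P$,

$$\int_{q>0}\big(\varphi+(-1)^m\varphi^*\big)\,\xi^mP(Y)\,|\omega|=0,\qquad m=2,3. \tag{12}$$

The integrands are supported in a compact subset of $\{0<q\le2A\}$.

On $\{0<q\le3A\}$ use the real coordinates $y=(\cos\vartheta,\sin\vartheta)/q$. Since $\eta=0$ at $q=0$, Eq. (6) gives $Y=y+e(q,\vartheta)/q$, with $e=o(1)$ in $C^1$ up to $q=0$. The radial and tangential $y$-derivatives of $e/q$ are $e-qe_q$ and $e_\vartheta$, which are uniformly small. We cut $e$ off between $q=2A$ and $q=3A$. This extends $Y$ from $\{0<q\le 2A\}$ to a smooth map $\mathbb R^2\to\mathbb C^2$ for which $Y(y)-y$ has Lipschitz constant at most $1/4$. Writing $Z^2=Z_1^2+Z_2^2$, we obtain

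$$\operatorname{Re}\,(Y(y)-Y(y_0))^2\ge\tfrac7{16}|y-y_0|^2 .$$

For each $m$, Eq. (12) has the form $\int\mu(y)P(Y(y))\,dy=0$, with $\mu$ continuous and compactly supported. It extends from polynomials to entire functions $P$. By rescaling and dominated convergence, as in [17],

$$0=\lim_{L\to\infty}L\int\mu(y)\,e^{-L(Y(y)-Y(y_0))^2}dy=\pm\frac{\pi\,\mu(y_0)}{\det Y'(y_0)} .$$

So $\mu=0$. Since $\xi\ne0$ on the rays, both $\varphi+\varphi^*$ and $\varphi-\varphi^*$ vanish for $q>0$. Hence $\varphi\equiv0$. ∎

The remaining lemmas extract the hypotheses of Lemma 2 from the data.

**Lemma 3**: Let $\beta$ be piecewise smooth and $v\in\overline\Omega_A$. There is a closed null set $E\subset S^1$ such that, near each ray of $\Gamma_v$ whose direction $\theta$ at $v$ is not in $E$,

$$B=B_0+K\operatorname{sgn}q \tag{13}$$

with $B_0$ and $K$ smooth. The symbols of these functions $K$ are restrictions of a single series $\widehat K\in\mathcal K$. Its first coefficient has the form $K_1=\sum_ic_i\cot(\theta-\theta_i)$, with $c_i$ real and $\sum c_i=0$. If $v$ is a corner, then

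$$K_1=\frac{c}{\sin(\theta-\theta_1)\sin(\theta-\theta_2)},\qquad c\ne0,\quad\theta_1<\theta_2<\theta_1+\pi. \tag{14}$$

**Proof**: Let $E$ consist of the directions of the rays through $v$ that are tangent to an edge or pass through another vertex. This set is closed by compactness. It is null by Sard's theorem, applied to the geodesic polar angle about $v$ along each curve $\{\rho_j=0\}\setminus\{v\}$.

Near a ray with $\theta\notin E$, the times at which edges are crossed are smooth functions of the ray. Only terms with a vertex at $v$ can then contribute a singularity, and we may localize their amplitudes $b$ near $v$.

For such a term let $t_j$ be the time of crossing $\rho_j=0$, and put $\sigma_j=\operatorname{sgn}X\rho_j$. Along the ray, $\mathbf 1_{\{\rho_j>0\}}=\frac12(1+\sigma_j\operatorname{sgn}(t-t_j))$. Up to a smooth function, the integral of the term is therefore

$$-\frac12\sigma_1\sigma_2\operatorname{sgn}(t_2-t_1)\int_{t_1}^{t_2}b\,dt .$$

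Measuring time from the point nearest to $v$, we have $t_j=-q\,N\rho_j/X\rho_j+O(q^2)$, with the derivatives taken at $v$. The determinant $N\rho_1X\rho_2-N\rho_2X\rho_1$ is nonzero and independent of $\theta$. Thus $\sigma_1\sigma_2\operatorname{sgn}(t_2-t_1)=\pm\operatorname{sgn}q$, with the same sign for all $\theta$. This proves Eq. (13), with each term contributing $\pm\frac12\int_{t_1}^{t_2}b\,dt$ to $K$.

If $\theta_j$ is the direction of $\{\rho_j=0\}$ at $v$, then $N\rho_j/X\rho_j=\cot(\theta-\theta_j)$. The term contributes

$$\pm\frac{b(v)}{2n(v)}\big(\cot(\theta-\theta_1)-\cot(\theta-\theta_2)\big)$$

to $K_1$. Both statements about $K_1$ follow.

Finally, $\int_{t_1}^{t_2}b\,dt=U_1-U_2$, where $XU_j=b$ and $U_j=0$ on $\rho_j=0$. Multiplied by $\zeta$, the equation reads

$$\big(\bar\partial+\zeta^2\partial+(\lambda_{\bar z}-\zeta^2\lambda_z)\,\zeta\partial_\zeta\big)U_j=\zeta b .$$

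Use $\rho_j$ as one of two local coordinates at $v$. The equation determines the Taylor coefficients of $U_j$ recursively, by total degree and then by the power of $\rho_j$. The recursion involves only multiplication by polynomials in $\zeta$, the operator $\zeta\partial_\zeta$, and division by $\bar\partial\rho_j(v)+\zeta^2\partial\rho_j(v)$. The last polynomial has its zeros on the unit circle, since $\rho_j$ is real. Every Taylor coefficient is thus a fixed rational function in $\zeta\mathcal Q$. As $z-v$ is a series in $\zeta p$ with constant coefficients, $\widehat K\in\mathcal K$. ∎

We now compare two specimens $(\delta,\beta)$ and $(\tilde\delta,\tilde\beta)$, identifying rays that have the same incident line. Tildes refer to the second specimen. In Lemmas 4 and 5 we assume the following.

**(H)** $\delta,\tilde\delta\in\mathcal U$, the functions $\beta,\tilde\beta$ are piecewise smooth, $v$ is a corner of $\beta$, and $D=\tilde D$, $B=\tilde B$ near $\Gamma=\Gamma_v$.

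**Lemma 4**: Under (H), $\Gamma$ is also the pencil of a point $\tilde v\in\overline\Omega_A$ in the second specimen, and $S=\tilde S$ near $\Gamma$.

**Proof**: The rays of the second specimen tangent to a given edge curve form smoothly parametrized curves in the $(s,\theta)$ cylinder. The velocity of such a curve vanishes wherever the tangency is degenerate. By Sard's theorem for the coordinate $\theta$, almost every line $(s,\theta)\in\Gamma$ gives a ray in the second specimen with only nondegenerate tangencies. Fix such a line at which Eq. (13) also holds. By Eq. (14), the function $u\mapsto B(s+u,\theta)$ is Lipschitz near $0$ and is not differentiable at $0$.

Suppose that this ray meets no vertex of $\tilde\beta$. Transversal crossings contribute smoothly to $\tilde B(s+u,\theta)$. By the Morse lemma with a parameter, each tangency contributes a smooth function plus a smooth multiple of $e(u)_+^{1/2}$. Here $\pm e(u)$ is the local extreme value of the edge's defining function along the ray. We have $e(0)=0$, and $e'(0)\ne0$ because $\partial_s$ is transversal to the pencil of the tangency point. Hence

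$$\tilde B(s+u,\theta)=g_0(u)+u_+^{1/2}g_1(u)+(-u)_+^{1/2}g_2(u)$$

with $g_i$ smooth. Such a function is Lipschitz only if $g_1(0)=g_2(0)=0$, and it is then differentiable at $0$. This contradicts $B=\tilde B$.

So a dense subset of $\Gamma$, and hence all of $\Gamma$, lies in the union of the pencils of the finitely many vertices of $\tilde\beta$. By simplicity, two distinct pencils meet in only two oriented rays, and they meet transversally. The smooth connected curve $\Gamma$ therefore lies in one pencil. Both are graphs over the circle, so they coincide.

A pencil is invariant under reversal. In either specimen, the emerging lines of the pencil are thus the lines of $\Gamma$ with their orientation reversed. There is exactly one such line in each direction, so $D=\tilde D$ gives $S=\tilde S$ on $\Gamma$.

Near $\Gamma$ we have $\theta^+=\tilde\theta^+$, and both maps preserve area. Hence $d(s^+-\tilde s^+)\wedge d\theta^+=0$, and $s^+-\tilde s^+$ is constant along the level curves of $\theta^+$. These curves cross $\Gamma$ transversally, so $s^+=\tilde s^+$ near $\Gamma$. ∎

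A smooth function of the incident line near $\Gamma$ now has two symbols, one at $v$ in the first specimen and one at $\tilde v$ in the second.

**Lemma 5**: Under (H), if the symbol of a function at $\tilde v$ lies in $\mathcal H$, then so does its symbol at $v$.

**Proof**: Let $\tau$ send the symbol at $\tilde v$ to the symbol at $v$. This is a formal substitution. It preserves the bracket in Eq. (9), because both brackets come from $ds\wedge d\theta$. Hence it has the form

$$\theta\mapsto\psi(\theta)+O(p),\qquad p\mapsto p/\psi'(\theta)+O(p^2).$$

Here $\psi$ is the increasing circle diffeomorphism that sends the direction at $v$ to the direction at $\tilde v$. Since $S=\tilde S$ on $\Gamma$, reversal gives $\psi(\theta+\pi)=\psi(\theta)+\pi$.

Write $K,\tilde K\in\mathcal K$ for the two series given by Lemma 3. Comparing the Taylor series of $B=\tilde B$ from the two sides of $\Gamma$, we obtain

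$$\tau\tilde K=K \tag{15}$$

for $\theta$ in a dense open set.

We first show that $\psi$ is a rotation. The leading term of Eq. (15) is $\tilde K_1(\psi)/\psi'=K_1$. So $\tilde K_1$ has exactly two poles modulo $\pi$, namely $\psi_j=\psi(\theta_j)$. It is a combination of cotangents whose coefficients sum to zero, and hence it too has the form (14). Therefore

$$c^{-1}\sin(\theta-\theta_1)\sin(\theta-\theta_2)\,d\theta=\tilde c^{-1}\sin(\psi-\psi_1)\sin(\psi-\psi_2)\,d\psi . \tag{16}$$

Put $\kappa=\theta_2-\theta_1$, $\tilde\kappa=\psi_2-\psi_1$ and

$$m(\kappa)=\int_0^\kappa\sin x\,\sin(\kappa-x)\,dx=\tfrac12(\sin\kappa-\kappa\cos\kappa).$$

Integrating Eq. (16) over $[\theta_1,\theta_2]$ and $[\theta_2,\theta_1+\pi]$ gives

$$\frac{m(\kappa)}c=\frac{m(\tilde\kappa)}{\tilde c},\qquad\frac{m(\pi-\kappa)}c=\frac{m(\pi-\tilde\kappa)}{\tilde c}.$$

The function $m$ is positive and strictly increasing on $(0,\pi)$, so $m(\kappa)/m(\pi-\kappa)$ is strictly increasing. Thus $\tilde\kappa=\kappa$ and $\tilde c=c$. The primitives in Eq. (16) are strictly monotone on each of the two arcs, whence $\psi(\theta)-\psi_1=\theta-\theta_1$. A rotation of $\theta$ preserves $\mathcal H$, $\mathcal K$ and the bracket. We may therefore assume that $\psi(\theta)=\theta$ and $\tilde K_1=K_1$.

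We claim that for every $k\ge2$ there is a factorization $\tau=\sigma_k\tau_k$ into bracket-preserving substitutions such that:

- $\sigma_k$ and $\sigma_k^{-1}$ preserve $\mathcal H$ and $\mathcal K$;
- $\tau_k-\mathrm{id}$ raises the order in $p$ by at least $k-1$.

For $k=2$ take $\sigma_2=\mathrm{id}$. Suppose that the claim holds for $k$. The leading part of $\tau_k-\mathrm{id}$ is $x(\theta)p^{k-1}\partial_\theta+y(\theta)p^k\partial_p$, where $x$ and $y$ are smooth on the whole circle. Preservation of the bracket gives $x'+ky=0$. With $u=x/k$, this leading part is

$$\Lambda=\{up^k,\cdot\}=kup^{k-1}\partial_\theta-u'p^k\partial_p .$$

By Eq. (15), $\tau_k\tilde K-\tilde K=\sigma_k^{-1}K-\tilde K\in\mathcal K$. Its coefficient of $p^k$ shows that

$$kuK_1'-u'K_1\in\zeta^{k+1}\mathcal Q .$$

Put $Q=1/K_1$. By Eq. (14), $\zeta^2Q$ is a polynomial in $\zeta$ with all its zeros on the unit circle. Hence

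$$(uQ^k)'=-Q^{k+1}(kuK_1'-u'K_1)\in\zeta^{-k-1}\mathcal Q .$$

The left side is smooth on the whole circle. By Eq. (5), it has no Fourier modes below $-k-1$, and neither does $uQ^k$. Division by $Q^k$ gives $u\in\zeta^{k-1}\mathcal Q$, and a second use of Eq. (5) gives $u\in\zeta^{k-1}\mathcal P$.

Since $\Lambda(F_jp^j)=(kuF_j'-ju'F_j)p^{j+k-1}$, the derivation $\Lambda$ preserves $\mathcal H$ and $\mathcal K$. It raises the order in $p$, so $e^{\pm\Lambda}$ are well-defined bracket-preserving substitutions that also preserve both spaces. Then $\sigma_{k+1}=\sigma_ke^\Lambda$ and $\tau_{k+1}=e^{-\Lambda}\tau_k$ satisfy the claim for $k+1$.

For $F\in\mathcal H$ we now have $\tau F=\sigma_kF+O(p^{k-1})$ for every $k$. Hence $\tau F\in\mathcal H$. ∎

The last ingredient is Mukhometov's theorem [10]; see also [15, Ch. 11]. It states that two smooth simple metrics $n^2|dz|^2$ and $\tilde n^2|dz|^2$ on a disk coincide if they give the same distances between boundary points.

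**Theorem 1.** For every $A>0$ there is a neighborhood $\mathcal U$ of $0$ in $\mathcal D$ with the following property. Let $\delta,\tilde\delta\in\mathcal U$, let $\beta,\tilde\beta$ be piecewise smooth, and suppose that $\beta$ has a corner $v$. If $D=\tilde D$ and $B=\tilde B$ on some neighborhood of the pencil $\Gamma_v$ of the first specimen, then $\delta=\tilde\delta$ on the whole plane.

**Proof**: Let $\tilde v$ be given by Lemma 4, and let $\tilde\xi,\tilde\eta$ be given by Lemma 1 for $\tilde\delta$ and $\tilde v$. Let $h$ be the restriction of either function to $\partial M\times S^1$. Form $\varphi=h^{\rm out}-h^{\rm in}$ along the rays of the *first* specimen.

Since $h$ comes from a first integral of the second specimen, $\varphi=0$ wherever $S=\tilde S$. This includes the lines that miss $\overline\Omega_A$ and, by Lemma 4, a neighborhood of $\Gamma_v$. The symbol of $h^{\rm in}$ at $\tilde v$ lies in $\mathcal H$, so by Lemma 5 its symbol at $v$ does too. Lemma 2 gives $\varphi\equiv0$.

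Let $l$ be any line that meets $\overline\Omega_A$. In the second specimen, consider the ray that enters along $l$ and the ray that leaves along $S(l)$. Both meet $\overline\Omega_A$, and we have just shown that $(\tilde\xi,\tilde\eta)$ takes the same value on them. On $\{|\tilde q|\le3A\}$, Eq. (6) shows that this map is $C^1$-close to the embedding $(e^{i\tilde\vartheta},2i\tilde qe^{i\tilde\vartheta})$, so it is injective. The two rays coincide. Thus $S=\tilde S$ on all lines.

Consequently, the rays joining two given points of $\partial M$ have the same end directions in both specimens. By the first variation formula, the two boundary distance functions have the same derivatives off the diagonal. Both vanish on the diagonal, so they are equal. Mukhometov's theorem gives $\delta=\tilde\delta$. ∎

On $\Gamma_v$ we have $|s|\le|v|+C_A\|\nabla\delta\|_\infty$, with $C_A$ depending only on $A$. This gives the statement for a centered beam of any width.

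**Corollary.** Let $0<a<A$ and $\delta\in\mathcal U$, and let $\beta$ be piecewise smooth with a corner $v$ such that $|v|+C_A\|\nabla\delta\|_\infty<a$. Then the data (2) for $|s|<a$ determine $\delta$ everywhere, among all specimens with decrement in $\mathcal U$ and piecewise smooth absorption.

## 3. Phantoms without a Corner

We test the role of the corner on radial phantoms. Their deflection can be computed exactly by the classical Herglotz–Wiechert substitution [15, Ch. 2].

**Theorem 2.** Let $\mathcal V$ be any neighborhood of $0$ in $\mathcal D$, and take $\beta=\tilde\beta=0$.

1. For every $0<a<A$ there is a nonzero $\delta\in\mathcal V$ with $D=0$ for $|s|<a$.
2. For all sufficiently small $\varepsilon>0$ there are $\delta,\tilde\delta\in\mathcal V$ with $D=\tilde D$ for $|s|<A/5$, such that $\delta=0$ and $\tilde\delta=1-e^{-\varepsilon}$ on $\Omega_{\varepsilon A/20}$.

**Proof**: Let $r$ be the distance from a center $O$. Given a small, smooth, even, compactly supported function $h$, define a smooth radial index by

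$$r=ue^{h(u)},\qquad n=e^{-h(u)},$$

so that $u=rn$. By conservation of angular momentum, a ray with impact parameter $p>0$ about $O$ sweeps out the polar angle

$$2\int_p^\infty\frac{p\,(u^{-1}+h'(u))}{\sqrt{u^2-p^2}}\,du=\pi+\partial_pRh(p),\qquad Rh(p)=\int_{\mathbb R}h\big(\sqrt{p^2+t^2}\big)\,dt. \tag{17}$$

The deflection is thus exactly linear in $h$. For $G\in C_c^\infty((r_1^2,r_2^2))$ put

$$g(u)=\int_{\mathbb R}G(u^2+t^2)\,dt .$$

This function is smooth, even and supported in $|u|<r_2$. Moreover $Rg(p)=\pi\int_{p^2}^\infty G$ is constant for $|p|\le r_1$. By Eq. (17), adding a small multiple of $g$ to $h$ leaves the deflection unchanged for $|p|\le r_1$. Part 1 follows by taking $O=0$, $r_1=a$, $r_2=A$, $G\not\equiv0$ and $h=\varepsilon g$.

For part 2, take $|O|=r_0=A/5$, $r_1=2r_0$ and $r_2=3r_0$. Choose $k$ so that the decrement lies in $\mathcal V$ whenever $h$ is supported in $|u|\le r_2$ and is small in $C^k$. For $|u|<r_1$ we have $g(u)=\int G(w)(w-u^2)^{-1/2}dw$. The functions $(w-r_0^2)^{-1/2-j}$, $0\le j\le k$, are linearly independent. So we can choose $G$ with

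$$g(u)=1+O\big((u-r_0)^{k+1}\big).$$

Let $\chi\in C_c^\infty((-\frac12,\frac12))$ equal 1 on $[-\frac14,\frac14]$, and define

$$h(u)=\varepsilon\,(1-g(u))\,\chi\Big(\frac{|u|-r_0e^{-\varepsilon}}{\varepsilon r_0}\Big),\qquad\tilde h=h+\varepsilon g .$$

Then $\|h\|_{C^k}=O(\varepsilon^2)$ and $\|\tilde h\|_{C^k}=O(\varepsilon)$, so both decrements lie in $\mathcal V$ for small $\varepsilon$.

For small $\varepsilon$ we also have $h=0$ when $|u-r_0|\le\varepsilon r_0/4$, and $\tilde h=\varepsilon$ when $|u-r_0e^{-\varepsilon}|\le\varepsilon r_0/4$. Hence $n=1$ and $\tilde n=e^{-\varepsilon}$ on the annulus $|r-r_0|\le\varepsilon r_0/4$, which contains $\Omega_{\varepsilon A/20}$. A line with $|s|<r_0$ has $|p|<2r_0$, so the deflections agree on it. ∎

In part 2 the measured rays include all those that meet the ROI in either specimen. The two constants differ by an amount of the same order as the decrement $\tilde\delta$ itself.

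## 4. Discussions and Conclusion

Exact bending changes which assumptions make differential phase-contrast interior tomography uniquely solvable. For straight rays, absorption carries no information on $\delta$, while a piecewise constant $\delta$ is determined by its differential projections [1]. For bent rays, constancy on a small ROI can leave the value of $\delta$ undetermined, while a single absorbing corner determines $\delta$ throughout the specimen. The smallness required of $\delta$ does not depend on the beam width, or on the angle and contrast of the corner.

Theorem 1 is a uniqueness result for exact data within geometrical optics. Its proof uses the singularity of $B$ to infinite order, and we claim no stability estimate and no uniqueness for $\beta$. The decrement must be smooth and small, so the corner has to lie in the absorption image. We have not determined whether a corner of $\delta$ itself suffices, or whether smallness can be replaced by simplicity. In Theorem 2 the ROI shrinks with the contrast, and we leave open whether the piecewise constant prior gives uniqueness on a fixed ROI for all sufficiently weak specimens.

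## References

1. W. Cong and G. Wang, "Differential phase-contrast interior tomography," arXiv:1108.1414 (2011).
2. F. Natterer, *The Mathematics of Computerized Tomography* (Wiley and Teubner, 1986).
3. C. Hägg, "An ellipse criterion for exact nonuniqueness in the planar interior Radon problem," arXiv:2608.29442.
4. Y. Ye, H. Yu, Y. Wei, and G. Wang, "A general local reconstruction approach based on a truncated Hilbert transform," Int. J. Biomed. Imaging 2007, 63634 (2007).
5. H. Kudo, M. Courdurier, F. Noo, and M. Defrise, "Tiny a priori knowledge solves the interior problem in computed tomography," Phys. Med. Biol. 53, 2207–2231 (2008).
6. J. Ilmavirta and K. Mönkkönen, "Unique continuation of the normal operator of the X-ray transform and applications in geophysics," Inverse Problems 36, 045014 (2020).
7. J. Yang, H. Yu, M. Jiang, and G. Wang, "High-order total variation minimization for interior tomography," Inverse Problems 26, 035013 (2010).
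8. E. Katsevich, A. Katsevich, and G. Wang, "Stability of the interior problem with polynomial attenuation in the region of interest," Inverse Problems 28, 065022 (2012).
9. J. Yang, W. Cong, M. Jiang, and G. Wang, "Theoretical study on high order interior tomography," J. X-Ray Sci. Technol. 20, 423–436 (2012).
10. R. G. Mukhometov, "On a problem of reconstructing Riemannian metrics," Siberian Math. J. 22, 420–433 (1981).
11. L. Pestov and G. Uhlmann, "Two dimensional compact simple Riemannian manifolds are boundary distance rigid," Ann. of Math. 161, 1093–1110 (2005).
12. G. P. Paternain, "Tensor tomography from two local theorems," arXiv:2612.35865.
13. "Local and global lens rigidity and tensor tomography on Riemannian surfaces," arXiv:2612.40316.
14. P. Stefanov and G. Uhlmann, "Local lens rigidity with incomplete data for a class of non-simple Riemannian manifolds," J. Differential Geom. 82, 383–409 (2009).
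15. G. P. Paternain, M. Salo, and G. Uhlmann, *Geometric Inverse Problems, with Emphasis on Two Dimensions* (Cambridge University Press, 2023).
16. J. Bohr, F. Monard, and G. P. Paternain, "Local and global blow downs of transport twistor space," SIGMA (2026), arXiv:2403.05985.
17. M. S. Baouendi and F. Treves, "A property of the functions and distributions annihilated by a locally integrable system of complex vector fields," Ann. of Math. 113, 387–421 (1981).
18. S. Holman and P. Richardson, "Emission tomography with a multi-bang assumption on attenuation," arXiv:2001.04190.
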